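# Exploration by Sorting: Bounded Loss with Partially Observable Gaussian Autoregressive Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the restless bandit in which $k$ out of $d$ independent Gaussian AR(1) arms are played in each time slot and only the played arms are observed. To our knowledge, no policy has been proved asymptotically optimal for this model. We give one that needs neither indices nor belief states: sort the $k$ rewards just collected, and play the $j$-th best arm again after $n_j$ slots, where $n_1,\dots,n_k$ are fixed in advance. For every autocorrelation $\varphi\in(0,1)$ and all $k<d$, suitable waiting times earn at least a fraction $1-C/\min\{k,d-k\}$ of Whittle's upper bound on the average reward, with $C$ depending only on $\varphi$. Hence, as $k/d\to\rho\in(0,1)$, the reward grows linearly in $d$ while the total loss stays bounded. No indexability, global attractor, non-degeneracy or stability condition is assumed. The order is sharp: in this regime every policy falls short of Whittle's bound by at least a positive constant.

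**Categories and Subject Descriptors**

I.2.8 [**Problem Solving, Control Methods, and Search**]: Control theory

**Keywords**

Restless bandits, partial observability, Whittle relaxation, asymptotic optimality, order statistics

## 1. INTRODUCTION

A decision maker who sees only the arms that are played must keep returning to arms that looked poor, since they may have recovered. How much bookkeeping does it take to time these returns well? We ask this for the *reward observing* bandit with Gaussian autoregressive arms, in which $k$ of $d$ arms are played per slot and the long-run average reward is to be maximized.

The model was proposed for channel selection in [2] and analyzed by Kuhn, Mandjes and Nazarathy [12]; see also [13]. They sought a policy that explores enough and remains tractable with many arms. Assuming indexability, they studied the Whittle index [19] and expressed the belief that it is asymptotically optimal as $d\to\infty$ with $k/d\to\rho$. Because it is expensive to compute, they proposed a simpler index and conjectured its mean-field behavior.

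General theory does not settle the matter. For finite state spaces, index and priority policies are asymptotically optimal if their mean-field dynamics have a global attractor [17, 18], with an exponentially small loss under further regularity [5]. Hong, Xie, Chen and Wang [8, 9] remove the attractor condition at a total loss of $O(\sqrt d)$. In [10] they recover an exponentially small loss under non-degeneracy and local stability, and show that without local stability every policy can be order $\sqrt d$ away from Whittle's bound. For losses of order $1/d$ per arm, see [11] on weakly coupled processes and [20, 21] on finite horizons. The AR(1) arm has a continuum of belief states and unbounded rewards, and its attractor and stability properties have not been established.

For reward observing arms, constant-factor approximations are known in the two-state case [6]. The bounds in [4, 16] for autoregressive and Brownian arms compare with a clairvoyant player, not with the optimal policy. Closest to us in spirit is the round-robin form of the myopic policy for two-state channels [22], which is optimal for a single play under positive correlation [1]. Its known extension to more states needs strong conditions on the transition matrix [15].

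Our contribution is a policy together with matching bounds. We introduce *rank policies*, in which the time an arm rests depends only on the rank of its last reward among the arms played with it. They meet the budget exactly, and they are stable because sorting does not increase distances. For all parameter values we prove that a rank policy comes within a factor $1-O(1/\min\{k,d-k\})$ of Whittle's bound. So when $k/d\to\rho\in(0,1)$, no policy, the Whittle index policy included, earns more than a bounded amount per slot above it. We also prove that the gap of Whittle's relaxation is of exactly constant order in this regime, which differs from both the exponentially small and the order $\sqrt d$ gaps mentioned above.

Section 2 sets up the problem. Section 3 introduces rank policies and the one-armed problem used to design them. Section 4 contains the main theorems, and Section 5 concludes. All proofs are in the appendix.

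## 2. MODEL AND FRAMEWORK

The arms are independent stationary processes
$$X_i(t)=\varphi X_i(t-1)+\varepsilon_i(t),\qquad i=1,\dots,d,$$
with $\varphi\in(0,1)$ and i.i.d. $\mathcal N(0,\sigma^2)$ innovations. We choose units so that $X_i(t)\sim\mathcal N(0,1)$, that is, $\sigma^2=1-\varphi^2$. In other units, additive bounds are multiplied by the stationary standard deviation. Put
$$L:=\frac1{1-\varphi},\qquad \nu_n:=1-\varphi^{2n},$$
and note that $1+\varphi L=L$.

Let $a_i(t)=1$ if arm $i$ is played at time $t$, in which case $X_i(t)$ is observed and collected, and let $a_i(t)=0$ otherwise. A *policy* may use all past observations and independent randomization, and must satisfy $\sum_i a_i(t)=k$, where $1\le k<d$. Given the past, the $X_i(t)$ are independent with laws $\mathcal N(\mu_i(t),\nu_i(t))$. These belief states start at $(0,1)$ and move according to
$$(\mu,\nu)\mapsto\begin{cases}(\varphi\mu,\ \varphi^2\nu+\sigma^2),&a=0,\\ (\varphi(\mu+\sqrt\nu Z),\ \sigma^2),&a=1.\end{cases}\tag{1}$$
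Here and below $Z$ is standard normal and independent of the other variables in the same formula. A policy $\pi$ is evaluated by
$$G^\pi:=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\sum_{i=1}^d X_i(t)a_i(t),\tag{2}$$
and $G^*:=\sup_\pi G^\pi$. *Whittle's bound* $R$ is the supremum of (2) when the budget is only required to hold on average, that is, when $T^{-1}\mathbb E\sum_{t<T}\sum_ia_i(t)\to k$. Clearly $G^*\le R$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varphi$ and may change between occurrences. Order statistics are decreasing, $Y_{(1)}\ge\dots\ge Y_{(k)}$. For convex $W$ we write $W'$ for the right derivative and $W''(dx)$ for the second derivative measure.

## 3. RANK POLICIES

Under an index policy, the waiting time of an arm depends on a threshold that moves with the whole population. We instead fix the waiting times and let the arms compete for them.

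### 3.1 Sorting into Lanes

DEFINITION 3.1. *Let $\boldsymbol n=(n_1,\dots,n_k)$ be positive integers with $\sum_jn_j\le d$. The rank policy $\boldsymbol n$ keeps $k$ first-in-first-out lanes, with $n_j$ arms in lane $j$. Any remaining arms are never played. In each slot it plays the front arm of every lane and sends the arm with the $j$-th largest reward to the back of lane $j$.*

A decision costs one sort of $k$ numbers, and no reward is remembered. Let $Y_j(t)$ be the reward from lane $j$ at time $t$. For $t\ge\max_jn_j$,
$$Y_j(t)=\varphi^{n_j}Y_{(j)}(t-n_j)+\sqrt{\nu_{n_j}}\,Z_j(t),\tag{3}$$
where the $Z_j(t)$ are i.i.d. standard normal and independent of earlier observations. The following lemma takes the place of a global attractor assumption.

LEMMA 3.2. *Recursion (3) has an integrable stationary solution, unique in law, and the law of $Y(t)$ approaches it at rate $\varphi^t$ in the $L^1$-Wasserstein distance. With $y_j:=\mathbb EY_{(j)}$ in stationarity,*
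$$G^{\boldsymbol n}=\sum_j\varphi^{n_j}y_j,\qquad |y_j|\le\min\Big\{\sqrt{2\log d},\ 2L\sqrt{\log 2k}\Big\}.$$

From now on $Y_j=Y_j(t)$ and $Z_j=Z_j(t)$ refer to the stationary solution. We next compare selecting exactly the $m$ best arms with a rule that selects each arm separately. Although the number selected by such a rule may fluctuate by order $\sqrt k$, these fluctuations are worth at most $\kappa:=\sqrt{\pi/8}$.

LEMMA 3.3. *For non-decreasing $B_1,\dots,B_k:\mathbb R\to[0,1]$ and $m\in\{0,\dots,k\}$,*
$$\mathbb E\sum_jY_jB_j(Z_j)\le\sum_{j\le m}y_j+y_{m\vee1}\Big(\sum_j\mathbb EB_j(Z)-m\Big)+\kappa .$$

### 3.2 The One-Armed Problem

Nothing is learned about a resting arm, so a policy for a single arm amounts to choosing a waiting time after each observation, as in [6]. Charge $\lambda$ per play (Whittle's subsidy) and $g>0$ per slot. The optimality equation for the relative value $W(x)$ of having just observed $x$ is
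$$W(x)=\max_{n\ge1}A_n(x),\qquad A_n(x):=U(\varphi^nx,\nu_n)-gn,\tag{4}$$
where $U(\mu,\nu):=\mu-\lambda+\mathbb EW(\mu+\sqrt\nu Z)$. Let $n(x)$ be the smallest maximizer, and call $x$ *regular* if the maximizer is unique.

LEMMA 3.4. *For every $g>0$, (4) has a solution $(\lambda,W)$ with $W$ convex, $W(0)=0$ and $0\le W'\le\varphi L$. For any such solution,*
$$g\,(n(x)-1)\le2L(1+|x|).\tag{5}$$
*All but countably many $x$ are regular. At these points $W$ is differentiable and, with $n=n(x)$,*
$$W'(x)=\varphi^n\big(1+\mathbb EW'(\varphi^nx+\sqrt{\nu_n}Z)\big).\tag{6}$$
*There is a random variable $\xi$, unique in law, such that*
$$\xi':=\varphi^{n(\xi)}\xi+\sqrt{\nu_{n(\xi)}}\,Z\tag{7}$$
*has the law of $\xi$. Its density satisfies $ce^{-x^2/\sigma^2}\le q(x)\le1/\sigma$. Moreover $\mathbb E|\xi|\le L$ and $\mathbb Ee^{\xi^2/4L^2}\le\sqrt2$.*

Thus $\xi$ is a typical reward of an optimally played single arm.

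**Structural Properties.** We do not need $n(\cdot)$ to be monotone, nor a switching curve to exist. The following weaker facts suffice. Their constants do not depend on $g$.

LEMMA 3.5.

*(a) If some $n\ge2$ attains the maximum in (4), then $x\le C$ and $|\varphi^nx|\le C(1+g)$.*

*(b) If $x<x'$, then $n(x')\le n(x)+C$.*

*(c) For $x\le-1$, $n(x)$ is within $C$ of $\max\{1,\log_{1/\varphi}(|x|/g)\}$. For $K\ge2$, $n(\cdot)$ takes at most $C\log K$ values on $\{1/K\le|x|\le K\}$.*

*(d) For $x\ge1$, $W'(-x)\le Cg/x$ and $\varphi L-W'(x)\le C/x$.*

PROPOSITION 3.6. *There is $g>0$ with $\mathbb En(\xi)=d/k$. For this $g$,*
$$R=k\lambda+dg=k\,\mathbb E\xi,\qquad c(1+g)\min\{k,d-k\}\le R\le Lk .$$

In the rest of the paper $g,\lambda,W$ and $\xi$ are as in this proposition.

## 4. PERFORMANCE WITH MANY ARMS

Section 4.1 turns the one-armed solution into a rank policy and bounds its loss. Section 4.2 shows that no policy can approach Whittle's bound at a faster order.

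### 4.1 The Loss of a Rank Policy

The idea is to let a point $\xi_j$ stand for the $j$-th best reward, and to give lane $j$ the waiting time that is optimal at that point. The loss is then governed by how nearly the points reproduce themselves under (7).

PROPOSITION 4.1. *Let $\xi_1\ge\dots\ge\xi_k$ be regular points such that $n_j:=n(\xi_j)$ satisfy $\sum_jn_j\le d$. Put*
$$N(x):=\#\{j:\xi_j>x\},\qquad M(x):=\sum_j\mathbb P\big(\varphi^{n_j}\xi_j+\sqrt{\nu_{n_j}}Z>x\big).$$
*Then*
$$R-G^{\boldsymbol n}\le\kappa\varphi L+g\Big(d-\sum_jn_j\Big)+\int\big|y_{N(x)\vee1}-x\big|\,\big|M(x)-N(x)\big|\,W''(dx).\tag{8}$$

The first term is the price of random fluctuations and does not depend on $d$ or $k$. The other two are rounding errors, which the following construction keeps small.

**Algorithm** Choice of the lanes.

1. Solve (4), tuning $g$ so that $\mathbb En(\xi)=d/k$.
2. Round the numbers $k\,\mathbb P(n(\xi)=h)$ to integers $k_h$ that sum to $k$, with $\sum_hhk_h$ close to but not above $d$.
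3. For each $h$, take $k_h$ evenly spaced quantiles of $\xi$ given $n(\xi)=h$. Sort all $k$ points and output $n_j=n(\xi_j)$.

The precise rounding rule, which includes a truncation of $\xi$, is given in the proof of part (b) of our main theorem. Part (a) uses a cruder rounding and has an explicit constant. It also covers the values of $k/d$ closest to $1$ in part (b).

THEOREM 4.2. *Let $\varphi\in(0,1)$ and $1\le k<d$.*

*(a) There is a rank policy with*
$$R-G^{\boldsymbol n}\le\frac{5\varphi}{(1-\varphi)^2}\sqrt{\log d}.$$

*(b) There is a rank policy with*
$$G^{\boldsymbol n}\ge\Big(1-\frac{C}{\min\{k,d-k\}}\Big)R,$$
*where $C$ depends only on $\varphi$. In particular, $R-G^{\boldsymbol n}\le Cd/(d-k)$.*

Part (b) does not require $k$ to be proportional to $d$. For example, the loss is bounded uniformly over all $k\le d/2$.

### 4.2 The Gap of the Relaxation

If every conditional mean is lowered by $b$, a policy that plays exactly $k$ arms loses exactly $bkL$ in total. The relaxed problem can do better, by playing less for a while. We turn this difference into an improved upper bound by perturbing the subsidy in response to the observed fluctuations. History-dependent multipliers are a known way to tighten Lagrangian bounds, see [3].

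THEOREM 4.3. *For $\delta>0$ there is $c(\varphi,\delta)>0$ such that, whenever $\delta\le k/d\le1-\delta$, every policy satisfies $G^\pi\le R-c(\varphi,\delta)$.*

Combining the two theorems gives the following.

COROLLARY 4.4. *If $\delta\le k/d\le1-\delta$, there is a rank policy with*
$$c(\varphi,\delta)\ \le\ R-G^*\ \le\ R-G^{\boldsymbol n}\ \le\ C/\delta .$$

## 5. CONCLUDING REMARKS

For Gaussian AR(1) arms, the tradeoff between exploration and exploitation can be resolved up to a bounded total loss by a fixed list of $k$ integers. This list does not depend on the scale of the rewards.

The additive guarantees also hold for arms that are correlated through a common factor. Suppose the rewards are $X_i(t)+F(t)$, where $F$ is any mean-zero process independent of the $X_i$. A rank policy makes the same decisions as before. Every competing policy can be viewed as a randomized policy for the original model, with the same expected reward.

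Some questions remain. We have not decided whether the Whittle index policy is itself asymptotically optimal, nor the conjectures of [12] on the parametric index. Our constant grows as $\varphi\uparrow1$, and it would be interesting to know whether Theorem 4.2(b) holds with an absolute constant. Finally, sorting preserves the coordinatewise order, which suggests studying rank policies for other stochastically monotone arms.

## 6. REFERENCES

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inf. Theory*, 55:4040–4050, 2009.

[2] K. Avrachenkov, L. Cottatellucci, and L. Maggi. Slow fading channel selection: A restless multi-armed bandit formulation. In *ISWCS*, pages 1083–1087, 2012.

[3] D. B. Brown and J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Oper. Res.*, 70:3015–3033, 2022.

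[4] Q. Chen, N. Golrezaei, and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. arXiv:2210.16386.

[5] N. Gast, B. Gaujal, and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Syst.*, 104:107–150, 2023.

[6] S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 58(1), 2010.

[7] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117, 2011.

[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.

[9] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[10] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

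[11] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[12] J. Kuhn, M. Mandjes, and Y. Nazarathy. Exploration vs exploitation with partially observable Gaussian autoregressive arms. In *VALUETOOLS*, 2014.

[13] J. Kuhn and Y. Nazarathy. Wireless channel selection with restless bandits. In *Markov Decision Processes in Practice*. Springer, 2017.

[14] E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.*, 37:1137–1153, 1966.

[15] Y. Ouyang and D. Teneketzis. On the optimality of myopic sensing in multi-state channels. arXiv:1305.6993.

[16] A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008.

[17] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.*, 26:1947–1995, 2016.

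[18] R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 27:637–648, 1990.

[19] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.

[20] C. Yan, W. Wang, and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[21] X. Zhang and P. I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

[22] Q. Zhao, B. Krishnamachari, and K. Liu. On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance. *IEEE Trans. Wireless Commun.*, 7:5431–5440, 2008.

## APPENDIX

We use the following fact twice. If $|\zeta|$ is stochastically dominated by $\varphi|\zeta|+|Z|$, then by iteration it is dominated by $\sum_{t\ge0}\varphi^t|Z_t|$ with i.i.d. standard normal $Z_t$. Jensen's inequality with weights $\varphi^t/L$ then gives
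$$\mathbb E|\zeta|\le L,\qquad\mathbb Ee^{\zeta^2/4L^2}\le\mathbb Ee^{Z^2/4}=\sqrt2.\tag{9}$$

**Proof of Lemma 3.2.** The vector of conditional means $\big(\varphi^hY_{(j)}(t-h)\big)_{j\le k,\,1\le h\le n_j}$ is a Markov chain. Drive two copies $Y,\tilde Y$ by the same noise, and let $\Delta(t)$ be the $\ell^1$ distance between these vectors. By (3),
$$\Delta(t+1)=\varphi\Big(\Delta(t)-\sum_j|Y_j(t)-\tilde Y_j(t)|+\sum_j|Y_{(j)}(t)-\tilde Y_{(j)}(t)|\Big)\le\varphi\Delta(t),$$
because sorting does not increase $\ell^1$ distances. Banach's fixed point theorem in the $L^1$-Wasserstein space gives the first assertion. Hence $G^{\boldsymbol n}=\sum_j\mathbb EY_j=\sum_j\varphi^{n_j}y_j$.

Each reward lies between $\min_iX_i(t)$ and $\max_iX_i(t)$, so $|y_j|\le\sqrt{2\log d}$. If $J$ is an independent uniform index, then $Y_{(J)}(t-n_J)$ has the law of $Y_J(t)$, so (9) applies to $Y_J$. Thus $e^{y_j^2/4L^2}\le\mathbb Ee^{Y_{(j)}^2/4L^2}\le\sqrt2\,k$. □

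**Proof of Lemma 3.3.** Put $\tau:=Y_{(m\vee1)}$. Then
$$\sum_j(Y_j-\tau)B_j(Z_j)\le\sum_j(Y_j-\tau)^+=\sum_{j\le m}(Y_{(j)}-\tau).$$
Taking expectations, it remains to show that $\sum_j\mathrm{Cov}(\tau,B_j(Z_j))\le\kappa$.

Let $\Phi$ be the standard normal distribution function. Comparing a square with its inscribed disc gives $\mathbb P(|Z|\le|z|)^2\ge1-e^{-z^2/2}$, which is equivalent to $\Phi(1-\Phi)\le\kappa\Phi'$. For non-decreasing Lipschitz $f$, Hoeffding's covariance identity (see [14]) therefore yields
$$\mathrm{Cov}\big(f(Z),1\{Z>b\}\big)=\int f'(z)\,\Phi(z\wedge b)\big(1-\Phi(z\vee b)\big)dz\le\kappa\,\mathbb Ef'(Z).$$
The bound extends to $B_j$, which is almost everywhere a constant plus a sub-probability mixture of such indicators.

Now condition on the past and on $(Z_i)_{i\ne j}$. As a function of $Z_j$, $\tau$ is non-decreasing and Lipschitz, with derivative $\sqrt{\nu_{n_j}}\,1\{Y_j=\tau\}$. Hence $\mathrm{Cov}(\tau,B_j(Z_j))\le\kappa\,\mathbb P(Y_j=\tau)$. Ties have probability zero, so these probabilities sum to one. □

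**Proof of Lemma 3.4.** Let $\mathcal W$ be the set of convex functions with $W(0)=0$ and slopes in $[0,\varphi L]$. It is convex, and compact under locally uniform convergence. Define
$$S_gW(x):=\max_{n\ge1}\big\{\varphi^nx+\mathbb EW(\varphi^nx+\sqrt{\nu_n}Z)-gn\big\}.$$
The sum of the first two terms is at most $L(1+|x|)$ in absolute value, so every maximizer satisfies (5). Locally in $(x,g)$ the maximum is thus over finitely many $n$, and $S_gW$ is jointly continuous in $(g,W)$. Each expression in braces is convex in $x$ with slopes in $[0,\varphi L]$. So $W\mapsto S_gW-S_gW(0)$ is a continuous map of $\mathcal W$ into itself, and it has a fixed point by the Schauder–Tychonoff theorem. With $\lambda=S_gW(0)$ this solves (4).

The $A_n$ are real analytic, and their slopes at $+\infty$, namely $\varphi^n(1+W'(\infty))$, are distinct. Hence any two of them agree on at most a countable set. Near a regular point $W$ coincides with a single $A_n$, which gives (6).

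For the chain (7), the expected modulus after one step from $x$ is at most $\varphi|x|+1$. Also, the transition laws from any bounded set dominate a common non-zero measure. These are the hypotheses of Harris' theorem [7], which gives a unique stationary law. The moment bounds follow from (9). The density $q$ is a mixture of normal densities with variances in $[\sigma^2,1]$, whose means lie in $[-2L,2L]$ with probability at least $1/2$. This gives both bounds on $q$. □

**Proof of Lemma 3.5.** The function $U$ has slope in $[1,L]$ in $\mu$, and is non-decreasing and $C$-Lipschitz in $\nu\in[\sigma^2,1]$. Therefore
$$A_{n+1}(x)-A_n(x)=-g-\theta\varphi^nx+\theta'\varphi^{2n}$$
for some $\theta\in[1/L,1]$ and $\theta'\in[0,C]$ that depend on $n$ and $x$. Comparing a maximizer $n$ with $n+1$ gives
$$\varphi^nx\ge-Lg.\tag{10}$$
If $n\ge2$, comparing it with $n-1$ gives $g+\theta\varphi^{n-1}x\le C\varphi^{2(n-1)}$, and so
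$$x\le C\varphi^{n-1},\qquad g\le\varphi^{n-1}(|x|+C).\tag{11}$$
These inequalities prove (a) and the first claim of (c). If $n\ge2$, they also confine $\varphi^n$ to $[c/K,1]$ for $x\ge1/K$, and to $[cg/K,LgK]$ for $-K\le x\le-1/K$. This proves the second claim of (c).

The slope $A_{n(x)}'(x)$ is a subgradient of $W$ at $x$ and lies in $[\varphi^{n(x)},L\varphi^{n(x)}]$. By convexity, $\varphi^{n(x)}\le L\varphi^{n(x')}$ for $x<x'$, which is (b). Together with (10), the same slope bound gives the first half of (d).

For the second half let $w:=\varphi L-W'$, and let $C_1\ge1$ be a constant as in (a). For $x>C_1$, (6) reads $w(x)=\varphi\,\mathbb Ew(\varphi x+\sigma Z)$. Start the AR(1) process at $x>2C_1$, and let $T$ be the first time it is at most $C_1$. Optional stopping gives $w(x)\le L\,\mathbb E\varphi^T$. With $t_0:=\min\{t:\varphi^tx\le2C_1\}$, Chebyshev's inequality yields
$$\mathbb E\varphi^T\le\varphi^{t_0}+\sum_{t<t_0}\varphi^t\frac4{(\varphi^tx)^2}\le\frac Cx .$$
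For $1\le x\le2C_1$ the claim follows from $w\le L$. □

**Proof of Proposition 3.6.** Let $\tilde n(\cdot)$ be any waiting rule, and let $\tilde\xi$ be stationary for it in the sense of (7), with $\tilde\xi$ and $\tilde n(\tilde\xi)$ integrable. Taking expectations in $W(\tilde\xi)\ge A_{\tilde n(\tilde\xi)}(\tilde\xi)$ gives
$$\lambda\ge\mathbb E\tilde\xi-g\,\mathbb E\tilde n(\tilde\xi).\tag{12}$$
Since $\tilde\xi$ has a positive density, equality holds if and only if $\tilde n=n$ almost everywhere. Applying this to two solutions of (4) with the same $g$ shows that they have the same $\lambda$ and, almost everywhere, the same $n(\cdot)$. So $D(g):=\mathbb En(\xi)$ is well defined.

*Choice of $g$.* Let $g_i\to g>0$. Along a subsequence, the solutions for $g_i$ converge to a solution for $g$, and the waiting rules converge at its regular points. The densities $q_i$ are uniformly bounded, uniformly Lipschitz and tight, so a further subsequence converges in $L^1$. The limit is stationary for $n(\cdot)$. By (5) and (9) the waiting times are uniformly integrable. Hence $D$ is continuous. By (5), Lemma 3.5(c) and $\mathbb P(\xi\le-1)\ge c$,
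$$c\log(1/g)-C\le D(g)\le1+C/g.\tag{13}$$
So $D$ takes the value $d/k$.

*Value of $R$.* Equality in (12) gives $k\,\mathbb E\xi=k\lambda+dg$. Define
$$V(\mu,\nu):=\max_{h\ge0}\big\{U\big(\varphi^h\mu,\,1-\varphi^{2h}(1-\nu)\big)-g(h+1)\big\}.\tag{14}$$
Then $V(\varphi x,\sigma^2)=W(x)$, and $V(\mu,\nu)+g$ is the larger of $U(\mu,\nu)$ and $V(\varphi\mu,\varphi^2\nu+\sigma^2)$. Thus, if $(\mu',\nu')$ is the successor of $(\mu,\nu)$ in (1) under action $a$,
$$(\mu-\lambda)a+\mathbb EV(\mu',\nu')\le V(\mu,\nu)+g.\tag{15}$$
Sum (15) over arms and times. Since $V$ grows at most linearly and $\mathbb E\mu_i(t)^2\le1$, we obtain $R\le k\lambda+dg$.

Conversely, let each arm follow $n(\cdot)$ on its own. By the ergodic theorem for (7), its plays and rewards per slot converge almost surely to $k/d$ and $(k/d)\mathbb E\xi$. These averages are bounded in $L^2$, so their expectations converge too. Hence $R=k\,\mathbb E\xi\le Lk$.

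*Lower bound on $R$.* The rule $\tilde n\equiv1$ in (12) gives $\lambda\ge-g$, so $R\ge(d-k)g$. Next take $\tilde n(x)=1$ for $x>0$ and $\tilde n(x)=2$ otherwise. This rule has a stationary law, by the argument used for Lemma 3.4. Stationarity gives $\mathbb E\tilde\xi=\varphi\mathbb E\tilde\xi^+-\varphi^2\mathbb E\tilde\xi^-$, so $c_0:=\mathbb E\tilde\xi=\varphi\,\mathbb E\tilde\xi^->0$, and $\lambda\ge c_0-2g$. With $u:=\min\{k,d-k\}$,
$$R\ge u(c_0-2g)-(k-u)g+dg\ge uc_0 .$$
The two bounds together give $R\ge c(1+g)u$. □

**Proof of Proposition 4.1.** Let $\hat Y_j:=\varphi^{n_j}\xi_j+\sqrt{\nu_{n_j}}Z_j$, with the same noise as in (3). Let $\ell_z(v):=W(z)+W'(z)(v-z)$ be the tangent of $W$ at $z$. We compute the mean of
$$\Theta:=\sum_j\ell_{\hat Y_j}(Y_j)-\sum_j\ell_{\xi_j}(Y_{(j)})$$
in two ways.

First, $Y_j-\hat Y_j$ is independent of $Z_j$ and has mean $\varphi^{n_j}(y_j-\xi_j)$. Hence
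$$\mathbb E\ell_{\hat Y_j}(Y_j)=\mathbb EW(\hat Y_j)+\varphi^{n_j}(y_j-\xi_j)\,\mathbb EW'(\hat Y_j).$$
By (4) and (6),
$$\mathbb E\ell_{\xi_j}(Y_{(j)})=\varphi^{n_j}\xi_j-\lambda-gn_j+\mathbb EW(\hat Y_j)+\varphi^{n_j}(y_j-\xi_j)\big(1+\mathbb EW'(\hat Y_j)\big).$$
The difference is $\lambda+gn_j-\varphi^{n_j}y_j$. Summing over $j$,
$$\mathbb E\Theta=R-g\Big(d-\sum_jn_j\Big)-G^{\boldsymbol n}.$$

Second, if $W$ is differentiable at $z$ and $z'$, then
$$\ell_z(v)-\ell_{z'}(v)=\int(v-x)\big(1\{z>x\}-1\{z'>x\}\big)W''(dx).$$
Apply this with $v=Y_j$, $z=\hat Y_j$ and $z'=\xi_i$, where $i$ is the rank of $Y_j$. Almost surely,
$$\Theta=\int\Big[\sum_j(Y_j-x)1\{\hat Y_j>x\}-\sum_{j\le N(x)}(Y_{(j)}-x)\Big]W''(dx).$$
The bracket is at most $\sum_j(|Y_j|+|\hat Y_j|+|\xi_j|)$ in absolute value, so Fubini's theorem applies. By Lemma 3.3 its mean is at most $(y_{N(x)\vee1}-x)(M(x)-N(x))+\kappa$. Since $W''$ has mass at most $\varphi L$, (8) follows. □

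**Proof of Theorem 4.2(a).** Write $n=n(\xi)$, with $\xi'$ and $Z$ as in (7). By stationarity and (6),
$$\mathbb E[\xi'W'(\xi')]=\mathbb E[\xi W'(\xi)]=\mathbb E[\varphi^n\xi(1+W'(\xi'))].$$
Since $\mathbb E[\varphi^n\xi]=\mathbb E\xi$, this gives
$$R=k\,\mathbb E\big[\sqrt{\nu_n}\,ZW'(\xi')\big].\tag{16}$$

Order the pairs $(n(\xi),\xi)$ lexicographically, and cut their law into $k$ consecutive blocks of probability $1/k$. Let $\mathbb E_j$ and $\mathbb P_j$ denote conditioning on block $j$. Let $n_j$ be the essential minimum of $n$ on that block, and put
$$\alpha_j:=\varphi^{n_j}\big(1+\mathbb E_jW'(\xi')\big)\in[0,\varphi L].$$
Number the blocks so that $\alpha_1\ge\dots\ge\alpha_k$. As $\sum_jn_j\le k\,\mathbb En=d$, this defines a rank policy.

For $\alpha\in(0,\varphi L)$ apply Lemma 3.3 with
$$m=\#\{j:\alpha_j>\alpha\},\qquad B_j(z)=\mathbb P_j\big(W'(\varphi^n\xi+\sqrt{\nu_n}z)>\alpha\big).$$
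By stationarity, $\sum_j\mathbb EB_j(Z)=\sum_j\mathbb P_j(W'(\xi)>\alpha)$. Integrating over $\alpha$ gives
$$\sum_j\Big(\varphi^{n_j}y_j\,\mathbb E_jW'(\xi')+\sqrt{\nu_{n_j}}\,\mathbb E_j[ZW'(\xi')]\Big)\le\sum_j\alpha_jy_j+\mathcal E\max_j|y_j|+\kappa\varphi L,$$
where $\mathcal E:=\sum_j\mathbb E_j|W'(\xi)-\alpha_j|$. By the definition of $\alpha_j$ and Lemma 3.2,
$$G^{\boldsymbol n}\ge\sum_j\sqrt{\nu_{n_j}}\,\mathbb E_j[ZW'(\xi')]-\mathcal E\sqrt{2\log d}-\kappa\varphi L.\tag{17}$$
We have $0\le\mathbb E[ZW'(\xi')\mid\xi]\le\varphi L/\sqrt{2\pi}$, and the oscillations of $\sqrt{\nu_n}$ over the blocks sum to at most $1$. By (16), the sum in (17) is at least $R-\varphi L/\sqrt{2\pi}$.

To bound $\mathcal E$, fix $h$. On a block with $n_j=h$, both $W'(\xi)$ and $\alpha_j$ lie in $[0,L\varphi^h]$. If $n\equiv h$ on the block, then $\alpha_j=\mathbb E_jW'(\xi)$ by (6). Since $W'$ is monotone, all such blocks together contribute at most $L\varphi^h$. At most one further block has $n_j=h$. Hence $\mathcal E\le2\sum_hL\varphi^h=2\varphi L^2$, and for $d\ge2$
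$$R-G^{\boldsymbol n}\le\Big(\kappa+\frac1{\sqrt{2\pi}}\Big)\varphi L+2\varphi L^2\sqrt{2\log d}\le5\varphi L^2\sqrt{\log d}.\qquad\square$$

**Proof of Theorem 4.2(b).** By Proposition 3.6 it suffices to achieve $R-G^{\boldsymbol n}\le C(1+g)$. We may assume that $k$ exceeds any constant depending on $\varphi$, because the policy $n_j\equiv1$ has loss $R\le Lk$. Put
$$r:=\sigma\sqrt{(\log k)/8},\qquad\bar r:=4L\sqrt{\log k}.$$
Fix a small constant $c_1>0$. If $g\ge c_1r$, then $d\le Ck$ by (13), and part (a) gives a loss of at most $Cg$. So assume $g<c_1r$. By Lemma 3.5(a), for $c_1$ small and $k$ large,
$$|\varphi^{n(z)}z|\le r/2\quad\text{whenever }n(z)\ge2.\tag{18}$$

*Step 1: the lanes.* Let $\xi^\circ:=\xi$ if $1/k\le|\xi|\le\bar r$, and $\xi^\circ:=\bar r$ otherwise. The point $\bar r$ is regular with $n(\bar r)=1$. Lemma 3.4 gives $\mathbb E[1+|\xi|;\,\xi^\circ\ne\xi]\le C/k$, so by (5)
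$$0\le g\big(d-k\,\mathbb En(\xi^\circ)\big)\le C.\tag{19}$$

Let $1=h_1<\dots<h_J$ be the values that $n(\xi^\circ)$ takes with positive probability, and call $\{z:n(z)=h_i\}$ *class* $i$. By Lemma 3.5(c), $J\le C\log k$. The function $p(x):=\max\{1,\log_{1/\varphi}(|x|/g)\}$ is continuous and $q$ is positive. So, again by Lemma 3.5(c), every point of $[p(-1),p(-\bar r)]$ is within $C$ of some $h_i$. Also $p(-1)\le1+C/g$, and $h_J\le p(-\bar r)+C$ by Lemma 3.5(b). Therefore
$$h_{i+1}-h_i\le C(1+1/g).\tag{20}$$

Let $K_i$ be $k\,\mathbb P(n(\xi^\circ)\le h_i)$ rounded up or down, with $K_0=0$ and $K_J=k$. Use $K_i-K_{i-1}$ lanes of length $h_i$. Their total length is
$$kh_J-\sum_{i<J}(h_{i+1}-h_i)K_i .$$
This is at most $k\,\mathbb En(\xi^\circ)$ if all $K_i$ are rounded up, and at least that if all are rounded down. Switch from up to down in the order $i=1,2,\dots$, which keeps $(K_i)$ non-decreasing. Stop at the last stage at which the total is at most $k\,\mathbb En(\xi^\circ)$. By (19) and (20), the lane lengths satisfy
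$$0\le g\Big(d-\sum_jn_j\Big)\le C(1+g).\tag{21}$$

Split the law of $\xi^\circ$ given class $i$ into $K_i-K_{i-1}$ quantile bands of equal mass, and choose a regular point of the class in each band. Sort all these points as $\xi_1\ge\dots\ge\xi_k$, and note that $|\xi_j|\le\bar r$. By Proposition 4.1 and (21), it remains to bound the integral in (8) by $C(1+g)$.

*Step 2: counting errors.* Suppose $f$ is monotone on class $i$, with $|f|\le\theta$ there. The number of points in the class is within $2$ of $k\,\mathbb P(\xi^\circ\in\text{class }i)$, and there is one point per band. So
$$\Big|\sum_{\xi_j\in\text{class }i}f(\xi_j)-k\,\mathbb E[f(\xi^\circ);\,\xi^\circ\in\text{class }i]\Big|\le4\theta.\tag{22}$$
If $|f|\le1$, replacing $\xi^\circ$ by $\xi$ changes $k\,\mathbb Ef(\xi^\circ)$ by at most $C$. Let $Q(x):=k\,\mathbb P(\xi>x)$.

By Lemma 3.5(b), the classes with $h_i<n(x)-C$ lie above $x$, and those with $h_i>n(x)+C$ lie below $x$. The former contain in total one of the numbers $K_i$ of points, which has rounding error at most $1$. Applying (22) to the boundedly many remaining classes gives
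$$|N(x)-Q(x)|\le C\quad\text{for all }x.\tag{23}$$

Now take $f(z)=\mathbb P(\varphi^{n(z)}z+\sqrt{\nu_{n(z)}}Z>x)-1\{x<0\}$. It is monotone on each class, and by stationarity $M(x)-Q(x)=\sum_jf(\xi_j)-k\,\mathbb Ef(\xi)$. Always $|f|\le1$. If $|x|>r$, then (18) gives $|f|\le e^{-r^2/8}=k^{-c}$ on all classes but the first. Summing (22) over the $J\le C\log k$ classes and using (23), we obtain the first two lines of
$$|M(x)-N(x)|\le\begin{cases}C\log k,&|x|\le r,\\ C,&r<|x|\le2\bar r,\\ e^{-x^2/16},&|x|>2\bar r.\end{cases}\tag{24}$$
For the last line, $N(x)\in\{0,k\}$ and $|M(x)-N(x)|\le ke^{-x^2/8}$.

*Step 3: location of the order statistics.* Let $\hat Y_j$ be as in the proof of Proposition 4.1, and let $\hat N(x):=\#\{j:\hat Y_j>x\}$. Since sorting does not increase $\ell^1$ distances,
$$\mathbb E\sum_j|Y_{(j)}-\hat Y_{(j)}|\le\mathbb E\sum_j|Y_j-\hat Y_j|\le\varphi\,\mathbb E\sum_j|Y_{(j)}-\xi_j|.$$
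The triangle inequality then gives
$$\sum_j|y_j-\xi_j|\le L\,\mathbb E\sum_j|\hat Y_{(j)}-\xi_j|=L\int\mathbb E|\hat N(x)-N(x)|\,dx\le C\sqrt{k\log k}.\tag{25}$$
For the last step we used (24) and that $\hat N(x)$ has mean $M(x)$ and variance at most $k$. For $|x|>2\bar r$ the integrand equals $|M(x)-N(x)|$.

Let $|x|\le r$. On $[-r-1,r+1]$ we have $q\ge ck^{-1/4}$, so $m:=N(x)\ge1$ by (23). Put $u:=\min\{|y_m-x|,1\}$. By (23), each of the intervals $(x,x+u/2]$ and $(x-u/2,x]$ contains at least $ck^{3/4}u-C$ of the points $\xi_j$. If $y_m>x$, the points in the first interval have $j\le m$, and so $y_j-\xi_j\ge u/2$. If $y_m<x$, those in the second have $j>m$, and so $\xi_j-y_j\ge u/2$. By (25),
$$(ck^{3/4}u-C)\,u\le C\sqrt{k\log k}.$$
For large $k$ this forces $|y_m-x|\le k^{-1/9}$.

*Step 4: the integral in (8).* We use the three ranges of (24).

- The range $|x|\le r$ contributes at most $Ck^{-1/9}\log k\le C$.
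- On $r<|x|\le2\bar r$ the integrand is at most $C\bar r$, because $|y_j|\le\bar r$ by Lemma 3.2. This range has $W''$-mass at most $C(1+g)/r$ by Lemma 3.5(d). As $\bar r/r$ is a constant, it contributes at most $C(1+g)$.
- On $|x|>2\bar r$ the integrand is at most $2|x|e^{-x^2/16}\le C$.

The total is at most $C(1+g)$, as required. The final assertion of the theorem follows from $R\le Lk$. □

**Proof of Theorem 4.3.** In this proof constants may also depend on $\delta$. By (13), $c\le g\le C$. The function $V$ in (14) is convex in $\mu$, with right derivative $V'\in[0,L]$. Fix a policy and a number $b_0>0$. With all beliefs taken at time $t$, put
$$H_t:=\sum_iV(\mu_i,\nu_i),\qquad S_t:=\sum_iV'(\mu_i,\nu_i)-kL,$$
$$\Gamma_t:=\sum_i\big[V'(\mu_i+b_0,\nu_i)-V'(\mu_i-b_0,\nu_i)\big].$$

Let $b:=b_0\,\mathrm{sign}(S_t)$. Apply (15) to the shifted beliefs $(\mu_i(t)-b,\nu_i(t))$, with the actions that the policy takes. By (1), under either action the successor is distributed as $(\mu_i(t+1)-\varphi b,\nu_i(t+1))$. Convexity gives
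$$\sum_iV\big(\mu_i(t)-b,\nu_i(t)\big)\le H_t-b(S_t+kL)+b_0\Gamma_t,$$
$$\sum_iV\big(\mu_i(t+1)-\varphi b,\nu_i(t+1)\big)\ge H_{t+1}-\varphi b(S_{t+1}+kL).$$
Exactly $k$ arms are played and $1+\varphi L=L$, so the terms in $bk$ cancel. We are left with
$$\mathbb E\sum_iX_i(t)a_i(t)\le R+\mathbb E[H_t-H_{t+1}]-b_0\big(\mathbb E|S_t|-\varphi\,\mathbb E|S_{t+1}|\big)+b_0\,\mathbb E\Gamma_t.\tag{26}$$
We show below that, for all $t\ge1$ and all $b_0$ below a small constant,
$$\mathbb E|S_t|\ge c\sqrt d,\qquad\mathbb E\Gamma_t\le Cb_0d.\tag{27}$$
Averaging (26) over time then gives $G^\pi\le R-(1-\varphi)cb_0\sqrt d+Cb_0^2d$. Taking $b_0$ to be a small multiple of $d^{-1/2}$ proves the theorem.

*First bound in (27).* Condition on the observations before time $t$ and the actions at time $t$. Then $S_{t+1}$ is a constant plus the $k$ independent terms $W'(X_i(t))/\varphi\in[0,L]$ of the played arms. With probability at least $1/2$ we have $\sum_i\mu_i(t)^2\le2d$, and then at least $k/2$ played arms have $|\mu_i(t)|\le2/\sqrt\delta$. By Lemma 3.5(d), the term of such an arm is below $L/3$ with probability at least $c$, and above $2L/3$ with probability at least $c$.

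On this event the centered sum $\bar S$ has conditional moments $\mathbb E\bar S^2\ge ck$ and $\mathbb E\bar S^4\le Ck^2$. By Hölder's inequality, conditionally,
$$2\,\mathbb E|S_{t+1}|\ge\mathbb E|\bar S|\ge(\mathbb E\bar S^2)^{3/2}(\mathbb E\bar S^4)^{-1/2}\ge c\sqrt k .$$
Since $k\ge\delta d$, the bound follows.

*Second bound in (27).* As $g\ge c$ and $U$ is Lipschitz, there is a constant $\eta>0$ such that $h=0$ attains the maximum in (14) whenever $|\mu|\le3\eta$ and $1-\nu\le\eta$. In that region $V=U-g$, whose second derivative in $\mu$ is at most $L/\sigma$. So if $b_0\le\eta$, an arm with $|\mu_i|\le\eta$ and $1-\nu_i\le\eta$ contributes at most $Cb_0$ to $\Gamma_t$. This includes all arms that have never been played.

Any other arm has belief $(\varphi^hX_i(t-h),\,1-\varphi^{2h})$ for some $h\ge1$, where $\varphi^{2h}>\eta$ or $|\varphi^hX_i(t-h)|>\eta$. We bound its contribution by summing over all $h$. Unconditionally $X_i(t-h)$ is standard normal, whatever the policy. Moreover, for every $\nu$,
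$$\int\big[V'(x+b_0,\nu)-V'(x-b_0,\nu)\big]dx\le2b_0L .$$
Bounding the density of $\varphi^hZ$ on the relevant set, the expected contribution is at most
$$2b_0L\Big(\sum_{h:\,\varphi^{2h}>\eta}\varphi^{-h}+\sum_{h\ge1}\varphi^{-h}e^{-\eta^2\varphi^{-2h}/2}\Big)\le Cb_0 .$$
Summing over the $d$ arms completes the proof. □
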